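# MINIMAX ORTHOGONAL SERIES ESTIMATION OF BAND-LIMITED REGRESSION FUNCTIONS WITH SPECTRA OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real function $f$ with a known band limit and a Fourier transform of bounded variation is estimated from observations $y_l=f(u_l)+\eta_l$, $l=1,\dots,n$. For independent points $u_l$ distributed uniformly in a suitably expanding interval, a thresholded orthogonal series estimator has integrated mean-square error $O(n^{-2/5})$, in place of the known $O(n^{-1/3})$. If the points have density proportional to $1/(1+|t|)$ on $[-\sqrt n,\sqrt n]$, the error is $O(n^{-1/2}\ln n)$. In both cases the errors $\eta_l$ need only be independent of the points and have bounded average second moment. For independent $N(0,\sigma^2)$ errors, the first rate is minimax among uniform designs on intervals $[-T,T]$, and the second is minimax among all designs, including sequential ones. For such errors no linear estimator based on a non-sequential design improves on $n^{-1/3}$.

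*Mathematics Subject Classification*: 62G08, 62C20, 94A20.

*Key words and phrases*: band-limited function, orthogonal series, thresholding, minimax rate, sequential design, dependent errors.

## 1. Introduction

A signal is *band-limited* if its Fourier transform $F(\omega)=\int f(t)e^{-i\omega t}\,dt$ vanishes outside some interval $[-\Omega,\Omega]$. Recovery of such signals from noisy equidistant samples was studied in [15]–[17]. Popiński [18] considered independent observation points distributed uniformly in an expanding interval $[-T,T]$. For $F$ of bounded variation and uncorrelated errors, he proved that a projection estimator built from cardinal functions has integrated mean-square error (IMSE) $O(n^{-1/3})$ [18, Corollary 2.1]. This agrees with the fixed design rate of [15], and we know of no faster rate for this class. Our purpose is to find the optimal rates.

Fix a known $\Omega>0$, and let $PW$ be the space of real functions in $L^2(\mathbb R)$ with band limit $\Omega$. Let $\mathcal B(V)$, $V>0$, consist of those $f\in PW$ for which the total variation $\mathrm{TV}(F)$ over the whole line is at most $V$. The union of these sets is exactly the class in [18, Corollary 2.1]. We observe
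$$y_l=f(u_l)+\eta_l,\qquad l=1,\dots,n.$$
For the upper bounds we take $n\ge32$ and $2\le T\le n$. The $u_l$ are independent, with one of two densities on $[-T,T]$, uniform or log-uniform:
$$\text{(U)}\quad p(t)=\frac1{2T},\qquad\qquad \text{(L)}\quad p(t)=\frac1{2(1+|t|)\ln(1+T)}.$$
Our assumption on the errors is:

**(E)** The vector $\eta=(\eta_l)$ is independent of $(u_l)$, and $\rho^2=n^{-1}\sum_l\eta_l^2$ satisfies $E\rho^2\le\sigma^2$.

Thus the errors may be arbitrarily dependent and need not be centred. We prove that the minimax IMSE over $\mathcal B(V)$ has the following orders, for independent $N(0,\sigma^2)$ errors and any fixed $\alpha\in(0,1)$. The upper bounds hold under (E) alone.

| Design in $[-T,T]$ | Given $T\in[n^\alpha,n]$ | Best $T$ |
|---|---|---|
| uniform | $T^{-1}+(T/n)^{2/3}$ | $n^{-2/5}$ |
| best possible, sequential allowed | $T^{-1}+n^{-1/2}\ln n$ | $n^{-1/2}\ln n$ |

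Below, $C$ and $c$ are positive constants that may change from line to line. They do not depend on $n$ or $T$, and depend on $f$ only through the stated bound on $\|f\|$ or $\mathrm{TV}(F)$. The Cauchy–Schwarz inequality gives
$$\|f\|_\infty^2\le(\Omega/\pi)\|f\|^2,\qquad f\in PW.\tag{1}$$
For $f\in\mathcal B(V)$ we have $|F|\le V/2$, and integration by parts gives $|f(t)|\le V/(2\pi|t|)$. Hence
$$\|f\|^2\le\frac{\Omega V^2}{4\pi},\qquad\int_{|t|>T/2}f^2\le\frac CT.\tag{2}$$

We replace the cardinal functions by transforms of wavelets. The Hartley transform
$$\mathcal Hf(\omega)=(2\pi)^{-1/2}\int f(t)(\cos\omega t+\sin\omega t)\,dt$$
is an isometric involution of real $L^2(\mathbb R)$. For $h=\mathcal Hf$,
$$h=\frac{\operatorname{Re}F-\operatorname{Im}F}{\sqrt{2\pi}},\qquad F(\omega)=\sqrt{\pi/2}\,\big[(1-i)h(\omega)+(1+i)h(-\omega)\big].$$
So $f\in PW$ if and only if $h$ vanishes outside $[-\Omega,\Omega]$, and
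$$\mathrm{TV}(h)\le \mathrm{TV}(F)\le4\,\mathrm{TV}(h).\tag{3}$$

Take a real orthonormal scaling function $\varphi$ and wavelet $\psi$ of class $C^2$, supported in $[-R,R]$ for an integer $R$, with $\int\psi=0$ [6, Chapters 6–7]. The functions
$$\psi_{0k}(\omega)=2^{1/2}\varphi(2\omega-k),\qquad \psi_{jk}(\omega)=2^{j/2}\psi(2^j\omega-k),\quad j\ge1,\ k\in\mathbb Z,$$
form an orthonormal basis of $L^2(\mathbb R)$, and hence so do $e_{jk}=\mathcal H\psi_{jk}$. The Fourier transforms of $\varphi$ and $\psi$ are $O((1+|s|)^{-2})$, and that of $\psi$ is also $O(|s|)$. With $\chi(s)=\min(s^2,s^{-2})$ this gives
$$|e_{jk}(t)|\le C2^{-j/2}(1+2^{-j}|t|)^{-2},\quad j\ge0,\tag{4}$$
$$e_{jk}^2(t)\le C2^{-j}\chi(2^{-j}t),\quad j\ge1.\tag{5}$$
For $f\in PW$ put $\theta_{jk}=\langle f,e_{jk}\rangle=\langle h,\psi_{jk}\rangle$. This vanishes unless $k\in K_j$, the set of $k$ for which the support of $\psi_{jk}$ meets $[-\Omega,\Omega]$. Note that $|K_j|\le C2^j$.

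We estimate the coefficients indexed by $\mathcal K=\{(j,k):0\le j\le J,\ k\in K_j\}$, where $J=\lfloor\log_2T\rfloor$. Define
$$w=\frac1T\mathbf 1_{\{T/2<|t|\le T\}},\qquad g_{jk}=e_{jk}\mathbf 1_{[-T,T]}-w\int_{-T}^Te_{jk},\qquad Z_{jkl}=\frac{y_l\,g_{jk}(u_l)}{p(u_l)}.$$
The correction by $w$ makes $\int g_{jk}=0$, which will remove the effect of dependence among the errors. Set $v_j=T$ for design (U) and $v_j=2^j\ln(1+T)$ for design (L).

**Lemma 1.1.** *Let $f\in PW$ and $\vartheta_{jk}=\int fg_{jk}$. Then*
$$\sum_{\mathcal K}(\vartheta_{jk}-\theta_{jk})^2\le2\int_{|t|>T/2}f^2.$$
*Suppose $\eta$ is independent of $(u_l)$, and fix $(j,k)\in\mathcal K$. Conditionally on $\eta$, the variables $Z_{jkl}$, $l=1,\dots,n$, are independent with mean $\vartheta_{jk}$, and*
$$\frac1n\sum_l\operatorname{Var}(Z_{jkl}\mid\eta)\le Av_j(\rho^2+2^{-j}\|f\|^2),$$
*where $A>0$ depends only on $\varphi$ and $\psi$.*

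*Proof.* Put $\mu=\int fw$. The $\vartheta_{jk}$ are the coefficients of $(f-\mu)\mathbf 1_{[-T,T]}$, whose squared distance from $f$ is $\int_{|t|>T}f^2+2T\mu^2$. Since $\mu^2\le\int f^2w$, Bessel's inequality gives the first assertion.

Conditional independence is clear, and $E(Z_{jkl}\mid\eta)=\int(f+\eta_l)g_{jk}=\vartheta_{jk}$. For both designs, $1/p(t)\le2v_j(1+2^{-j}|t|)$ on $[-T,T]$. By (4), $\int|e_{jk}|\le C2^{j/2}$. As $2^j\le T$, we obtain on $[-T,T]$
$$\frac{g_{jk}^2(t)}{p(t)}\le Cv_j\Big[2^{-j}(1+2^{-j}|t|)^{-3}+\frac1T\Big].$$
The left side therefore has integral at most $Cv_j$ and supremum at most $C2^{-j}v_j$. Inserting these bounds in
$$E(Z_{jkl}^2\mid\eta)\le2\int_{-T}^T(\eta_l^2+f^2)\,\frac{g_{jk}^2}{p}$$
and averaging over $l$ completes the proof. ∎

Since only second moments are available, we use the median of means [14]. For an integer $r\ge2$ with $2r-1\le n$, take the first $2r-1$ consecutive blocks of length $m=\lfloor n/(2r-1)\rfloor$ from $X_1,\dots,X_n$. Let $\operatorname{med}_r(X)$ be the median of the block averages.

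**Lemma 1.2.** *Let the $X_l$ be independent, with common mean $\vartheta$ and average variance at most $v$. Put $\lambda^2=200rv/n$ and $\Xi=|\operatorname{med}_r(X)-\vartheta|$. Then*
$$P(\Xi>\lambda)\le4^{-r},\qquad E(\Xi-\lambda)_+^2\le4^{-r}\lambda^2.$$

*Proof.* We may assume $v>0$. Let $q_i$ be the probability that the $i$th block average differs from $\vartheta$ by more than $x$. Since $m\ge n/(4r)$, Chebyshev's inequality gives $\sum q_i\le16r^2v/(nx^2)$. If $\Xi>x$, at least $r$ block averages differ from $\vartheta$ by more than $x$. Hence
$$P(\Xi>x)\le\frac{(\sum q_i)^r}{r!}\le\Big(\frac{16erv}{nx^2}\Big)^r\le\Big(\frac{\lambda^2}{4x^2}\Big)^r.$$
Take $x=\lambda$ for the first bound. For the second, use $E(\Xi-\lambda)_+^2\le\int_\lambda^\infty2xP(\Xi>x)\,dx$. ∎

We use one of two rules for the number of blocks at level $j$:
$$\text{(I)}\quad r_j=2+(j-j_0)_+,\ \ j_0=\lfloor\tfrac13\log_2(n/T)\rfloor;\qquad\qquad\text{(II)}\quad r_j=\lceil2\log_2n\rceil.$$
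Both satisfy $2r_j-1\le n$ for $j\le J$. Put
$$\tilde\theta_{jk}=\operatorname{med}_{r_j}(Z_{jk\cdot}),\quad \delta_j^2=\frac{r_jv_j}n,\quad S^2=\frac1n\sum_ly_l^2,\quad\hat\lambda_j^2=200A(2S^2+3)\delta_j^2.$$
With $P_\Omega$ the orthogonal projection onto $PW$, our estimator is
$$\hat f_n=P_\Omega\sum_{\mathcal K}\hat\theta_{jk}e_{jk},\qquad\hat\theta_{jk}=\operatorname{sgn}(\tilde\theta_{jk})\,(|\tilde\theta_{jk}|-\hat\lambda_j)_+.\tag{6}$$
It requires no knowledge of $V$, $\sigma$ or the dependence of the errors.

Section 2 bounds the IMSE of (6), and Section 3 gives the matching lower bounds. Almost sure rates are derived in Section 4. Section 5 compares the results and methods with earlier work.

## 2. Convergence of integrated mean-square error

Suppose $f\in PW$ and $\|f\|\le M$. The error of (6) will be controlled by
$$\Phi=\delta_0^2+\int_{|t|>T/2}f^2+\sum_{j>J}\sum_k\theta_{jk}^2+\sum_{\mathcal K}\min(\theta_{jk}^2,\delta_j^2),\qquad\Delta=\sum_{j\le J}2^j4^{-r_j}\delta_j^2.$$
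We also write
$$\lambda_j^2=200A(\rho^2+2^{-j}\|f\|^2)\delta_j^2,\qquad\Xi_{jk}=|\tilde\theta_{jk}-\vartheta_{jk}|.$$

**Lemma 2.1.** *For either design and either rule there is an event $G$, determined by $(u_l)$, such that $P(G)\le e^{-cn}$ and*
$$\|\hat f_n-f\|^2\le C(1+\rho^2)(\Phi+n^2\mathbf 1_G)+C\sum_{\mathcal K}(\Xi_{jk}-\lambda_j)_+^2.\tag{7}$$
*Under* (E),
$$E\|\hat f_n-f\|^2\le C(\Phi+\Delta).\tag{8}$$

*Proof.* Put $Q=\exp(M^2)$ and $D=n^{-1}\sum_lf^2(u_l)$. Let $G=\{D>1\}$ if $T>Q$, and $G=\emptyset$ otherwise. If $T>Q$, then for both designs
$$ED\le M^2\sup p\le \frac{M^2}{2\ln(1+T)}\le\frac12.$$
So (1) and Hoeffding's inequality give $P(G)\le e^{-cn}$.

Since $\rho^2\le2S^2+2D$, outside $G$ we have $\hat\lambda_j\ge\lambda_j$ whenever $Q<2^j\le T$. Since $S^2\le2\rho^2+2\|f\|_\infty^2$, we always have
$$\lambda_j^2+\hat\lambda_j^2\le C(1+\rho^2)\delta_j^2.\tag{9}$$

Soft thresholding at $\hat\lambda$ is 1-Lipschitz. It maps every point of $[\vartheta-\hat\lambda,\vartheta+\hat\lambda]$ to a point that lies between $0$ and $\vartheta$ and within $2\hat\lambda$ of $\vartheta$. Omitting indices, we obtain
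$$|\hat\theta-\vartheta|\le\min(|\vartheta|,2\hat\lambda)+(\Xi-\hat\lambda)_+,$$
and consequently
$$|\hat\theta-\theta|\le\min(|\theta|,2\hat\lambda)+2|\vartheta-\theta|+(\Xi-\lambda)_++\lambda\mathbf 1_{\{\hat\lambda<\lambda\}}.$$

Square this and sum over $\mathcal K$. The first two terms are handled by (9) and Lemma 1.1. For the last term, use (9) together with
$$\sum_{2^j\le Q}2^j\delta_j^2\le C\delta_0^2,\qquad\sum_{j\le J}2^j\delta_j^2\le Cn^2.\tag{10}$$
These hold because $\delta_j^2\le(1+j)2^j\delta_0^2$, and $\delta_j^2\le C\ln^2n$ for $j\le J$. Parseval's identity now gives (7), since $P_\Omega$ does not increase the distance to $f$.

By Lemmas 1.1 and 1.2, applied conditionally on $\eta$, the last sum in (7) has conditional expectation at most $C(1+\rho^2)\Delta$. Finally, $G$ is independent of $\rho$, and $n^2e^{-cn}\le C/n\le C\delta_0^2$. This proves (8). ∎

For design (U) and rule (I) we have $\delta_j^2=r_jT/n$, so
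$$\Delta\le C\,\frac Tn\,2^{j_0}\Big(1+\sum_{i\ge1}(2+i)2^{-i}\Big)\le C(T/n)^{2/3}.\tag{11}$$
If $T/n\to0$, then $\delta_j^2\le(2+j)T/n\to0$ for each fixed $j$. If also $T\to\infty$, dominated convergence gives $\Phi\to0$. This proves the following theorem, which relaxes the condition $T^2/n\to0$ of [18, Theorem 2.1].

**Theorem 2.1.** *Assume* (E), *and use design* (U) *with rule* (I). *If $T(n)\to\infty$ and $T(n)/n\to0$, then $E\|\hat f_n-f\|^2\to0$ for every $f\in PW$.*

Rates follow from two consequences of bounded variation. The second is a one-dimensional form of the weak-type estimates in [4], and we prove it directly.

**Lemma 2.2.** *If $f\in\mathcal B(V)$, then*
$$\sum_k|\theta_{jk}|\le CV2^{-j/2},\qquad j\ge1,\tag{12}$$
$$\sum_{j\ge1}\sum_k\min(\theta_{jk}^2,2^j\delta^2)\le CV\delta,\qquad\delta>0.\tag{13}$$

*Proof.* Let $\nu=|dh|$, a measure of mass at most $V$ by (3). The primitive $\Psi(x)=\int_{-\infty}^x\psi$ vanishes outside $(-R,R)$. Integration by parts gives
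$$|\theta_{jk}|=2^{-j/2}\Big|\int\Psi(2^j\omega-k)\,dh(\omega)\Big|\le C2^{-j/2}\nu(I_{jk}),$$
where $I_{jk}=[2^{-j}(k-R),2^{-j}(k+R))$. Each $I_{jk}$ is a union of $2R$ half-open dyadic intervals of length $2^{-j}$, and each such interval occurs for $2R$ values of $k$. This proves (12). It also bounds the left side of (13) by a constant times
$$\sum_{j\ge1}\sum_{|I|=2^{-j}}\min(2^{-j}\nu(I)^2,2^j\delta^2)=\delta\int\sum_{j\ge1}\min\Big(x_j(\omega),\frac1{x_j(\omega)}\Big)\,d\nu(\omega).$$
Here $I$ runs over dyadic intervals, and $x_j(\omega)=2^{-j}\nu(I)/\delta$ for the dyadic interval $I$ of length $2^{-j}$ containing $\omega$. These intervals are nested, so $x_{j+1}\le x_j/2$. The terms with $x_j\le1$ therefore sum to at most 2, and so do those with $x_j>1$. The integral is at most $4V$. ∎

By (2) and (12), for $f\in\mathcal B(V)$,
$$\int_{|t|>T/2}f^2+\sum_{j>J}\sum_k\theta_{jk}^2\le\frac CT.\tag{14}$$

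**Theorem 2.2.** *Assume* (E), $n\ge32$ *and $2\le T\le n$. Uniformly in $f\in\mathcal B(V)$:*

(a) *for design* (U) *and rule* (I),
$$E\|\hat f_n-f\|^2\le C\big[T^{-1}+(T/n)^{2/3}\big];$$

(b) *for design* (L) *and rule* (II),
$$E\|\hat f_n-f\|^2\le C\big[T^{-1}+n^{-1/2}\ln n\big].$$

*Proof.* (a) Bound $\min(\theta_{jk}^2,\delta_j^2)$ by $\delta_j^2$ for $j\le j_0$, and by $\delta_j|\theta_{jk}|$ for $j>j_0$. By (12),
$$\sum_{\mathcal K}\min(\theta_{jk}^2,\delta_j^2)\le C2^{j_0}\frac Tn+C\Big(\frac Tn\Big)^{1/2}2^{-j_0/2}\sum_{i\ge1}2^{-i/2}(2+i)^{1/2}\le C\Big(\frac Tn\Big)^{2/3}.$$
Since $\delta_0^2=2T/n$, the assertion follows from (8), (11) and (14).

(b) Here $\delta_j^2=2^j\delta_0^2$ and $\delta_0\le Cn^{-1/2}\ln n$. Level $0$ contributes at most $C\delta_0^2$ to $\Phi$, so (13) and (14) give
$$\Phi\le C(T^{-1}+n^{-1/2}\ln n).\tag{15}$$
Since $4^{-r_j}\le n^{-4}$, (10) gives $\Delta\le Cn^{-2}$. Now apply (8). ∎

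**Corollary 2.1.** *Under* (E), *uniformly in $f\in\mathcal B(V)$,*
$$E\|\hat f_n-f\|^2=O(n^{-2/5})\quad\text{for (U), (I) and }T=n^{2/5},$$
$$E\|\hat f_n-f\|^2=O(n^{-1/2}\ln n)\quad\text{for (L), (II) and }T=n^{1/2}.$$

Since $\hat f_n-f\in PW$, (1) gives the same bounds for $E\sup_{t\in\mathbb R}|\hat f_n(t)-f(t)|^2$.

## 3. Lower bounds for integrated mean-square error

Except in Theorem 3.2, the errors in this section are independent $N(0,\sigma^2)$ with $\sigma>0$. In a *sequential design*, each $u_l\in\mathbb R$ is a measurable function of the earlier observations and of an auxiliary random element $\xi$, which is independent of the errors. Fixed and random designs are special cases. An estimator $\hat f$ is any measurable $L^2(\mathbb R)$-valued function of $Y=(\xi,u_1,y_1,\dots,u_n,y_n)$. We put
$$\mathcal R(\hat f)=\sup_{f\in\mathcal B(V)}E_f\|\hat f-f\|^2.$$

Let $P_f$ be the law of $Y$. The chain rule for Kullback–Leibler divergence gives
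$$\mathrm{KL}(P_f\,\|\,P_g)=\frac1{2\sigma^2}E_f\sum_l(f-g)^2(u_l).\tag{16}$$
We use two standard facts [5]. If $\kappa$ is uniform on $m$ points, Fano's inequality states that every estimate $\hat\kappa(Y)$ satisfies
$$P(\hat\kappa\ne\kappa)\ge1-\frac{I(\kappa;Y)+\ln2}{\ln m}.$$
Also, the mutual information $I(\kappa;Y)$ is at most the mean divergence of the conditional law of $Y$ given $\kappa$ from any fixed law.

For $j\ge1$, let $K_j^0$ be the set of $k$ with $\operatorname{supp}\psi_{jk}\subset[-\Omega,\Omega]$. Fix $j_*\ge1$ so that $|K_j^0|\ge\Omega2^j\ge32$ for $j\ge j_*$, and put $V_1=V/(4\int|\psi'|)$. By (3),
$$k_i\in K^0_{j_i},\quad\sum_i|a_i|2^{j_i/2}\le V_1\quad\Longrightarrow\quad\sum_ia_ie_{j_ik_i}\in\mathcal B(V).\tag{17}$$

**Lemma 3.1.** *Let $m\ge16$. For $i$ in a finite set, let $j_i\ge1$, $a_i>0$, and let $B_i\subset K_{j_i}^0$ have $m$ elements. Suppose that sets $B_i$ at the same level are disjoint, and that $\sum a_i2^{j_i/2}\le V_1$. Draw $\kappa_i$ independently and uniformly from $B_i$, and let $f=\sum a_ie_{j_i\kappa_i}$. For a given sequential design put*
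$$N_j=E\sum_l\chi(2^{-j}u_l),$$
*where the expectation is over both $f$ and the observations. There is $c_0>0$, depending only on $\psi$ and $\sigma$, such that every estimator satisfies*
$$\mathcal R(\hat f)\ge\frac14\sum_{i\in\mathcal I}a_i^2,\qquad\mathcal I=\{i:a_i^22^{-j_i}N_{j_i}\le c_0\ln m\}.$$

*Proof.* By (17), $f\in\mathcal B(V)$. Write $\kappa_{-i}$ for the positions other than $\kappa_i$. Given $\kappa_{-i}$, the function $f_i=f-a_ie_{j_i\kappa_i}$ does not depend on $\kappa_i$. Independence of the positions, (16) and (5) give
$$I(\kappa_i;Y)\le I(\kappa_i;Y\mid\kappa_{-i})\le E\,\mathrm{KL}(P_f\,\|\,P_{f_i})\le C\sigma^{-2}a_i^22^{-j_i}N_{j_i}.$$
For small $c_0$ and $i\in\mathcal I$, this is at most $\frac14\ln m$.

Let $\hat\kappa_i$ maximize $\langle\hat f,e_{j_ik}\rangle$ over $k\in B_i$. Fano's inequality gives $P(\hat\kappa_i\ne\kappa_i)\ge1/2$ for $i\in\mathcal I$. On that event, put $x=\langle\hat f,e_{j_i\hat\kappa_i}\rangle$ and $x'=\langle\hat f,e_{j_i\kappa_i}\rangle\le x$. Then
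$$\sum_{k\in B_i}\langle\hat f-f,e_{j_ik}\rangle^2\ge x^2+(a_i-x')^2\ge a_i^2/2.$$
Take expectations, sum over $i\in\mathcal I$ and apply Bessel's inequality. ∎

A sequential design might try to identify the level carrying the signal and concentrate its points there. In part (a) below we prevent this by spreading the variation of $F$ over about $\ln n$ levels at once.

**Theorem 3.1.** *Let the errors be independent $N(0,\sigma^2)$, and fix $\alpha>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every estimator satisfies:*

(a) $\mathcal R(\hat f)\ge cn^{-1/2}\ln n$ *for every sequential design;*

(b) $\mathcal R(\hat f)\ge c\min(1,T/n)^{2/3}$ *for the uniform design on $[-T,T]$, for every $T>0$;*

(c) $\mathcal R(\hat f)\ge c/T$ *for every sequential design confined to $[-T,T]$, if $T\ge n^\alpha$.*

*Proof.* (a) Use the levels with $n^{1/3}\le2^j\le n^{2/5}$. Their number $\Lambda$ is of exact order $\ln n$. For a small fixed $\varepsilon>0$, put
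$$m=\lceil n^{1/10}\rceil,\qquad a_j=\frac{\varepsilon2^{j/2}\ln n}{\sqrt n},\qquad s_j=\Big\lfloor\frac{V_1}{\Lambda2^{j/2}a_j}\Big\rfloor=\Big\lfloor\frac{V_1\sqrt n}{\varepsilon\Lambda2^j\ln n}\Big\rfloor.$$
For large $n$ we have $1\le s_j\le n^{1/6}$, so $s_jm\le2n^{4/15}\le\Omega2^j$. We can thus choose $s_j$ disjoint $m$-element subsets of $K_j^0$, and we give each the amplitude $a_j$. Since $\sum_js_ja_j2^{j/2}\le V_1$, Lemma 3.1 applies.

For every $t$ we have $\sum_j\chi(2^{-j}t)\le8/3$. Hence $\sum_jN_j\le3n$ for any design, and at least $\Lambda/2$ of our levels satisfy $N_j\le6n/\Lambda$. At these levels,
$$a_j^22^{-j}N_j\le\frac{6\varepsilon^2\ln^2n}{\Lambda}\le c_0\ln m,$$
provided $\varepsilon$ is small enough, independently of $n$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we also have
$$s_ja_j^2\ge\frac{V_1a_j}{2\Lambda2^{j/2}}=\frac{\varepsilon V_1\ln n}{2\Lambda\sqrt n}.$$
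Lemma 3.1 yields $\mathcal R(\hat f)\ge\varepsilon V_1\ln n/(16\sqrt n)$.

(b) Put $m=16$ and $a=\varepsilon\min(1,T/n)^{1/2}$. Let $j$ be the largest integer with $\Omega2^{3j/2}a\le16V_1$. For small $\varepsilon$ we have $j\ge j_*$. Choose $s=\lfloor\Omega2^j/16\rfloor$ disjoint 16-element subsets of $K_j^0$, each with amplitude $a$. Then $sa2^{j/2}\le V_1$ and $s\ge ca^{-2/3}$.

Since $\int\chi=8/3$, we have $N_j\le2^{j+1}n/T$. Thus $a^22^{-j}N_j\le2\varepsilon^2\le c_0\ln16$ for small $\varepsilon$. Lemma 3.1 gives $\mathcal R(\hat f)\ge sa^2/4\ge ca^{4/3}$.

(c) Fix a nonzero real $C^\infty$ function $\zeta$ supported in $[1,2]$, with Fourier transform $\widehat\zeta$. Put $f_0(t)=\varepsilon T^{-1}\zeta(t/T)$ and $f=P_\Omega f_0$. Then $F(\omega)=\varepsilon\widehat\zeta(T\omega)\mathbf 1_{[-\Omega,\Omega]}(\omega)$, so
$$\mathrm{TV}(F)\le\varepsilon\big(\mathrm{TV}(\widehat\zeta)+2\|\widehat\zeta\|_\infty\big)\le V$$
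for small fixed $\varepsilon$. By Plancherel's identity, $\|f\|^2\ge c/T$ for large $n$.

The function $f_0$ vanishes on $[-T,T]$, and $\widehat\zeta$ decreases faster than every power. Hence, for $|t|\le T$,
$$|f(t)|\le\frac\varepsilon{2\pi}\int_{|\omega|>\Omega}|\widehat\zeta(T\omega)|\,d\omega\le CT^{-1/\alpha}\le\frac Cn.$$
By (16), $\mathrm{KL}(P_f\,\|\,P_{-f})\le1/2$ for large $n$. Pinsker's inequality then gives $\int\min(dP_f,dP_{-f})\ge1/2$. Since $\|\hat f-f\|^2+\|\hat f+f\|^2\ge2\|f\|^2$, we conclude that
$$\max_{g=\pm f}E_g\|\hat f-g\|^2\ge\|f\|^2/2.\qquad∎\tag{18}$$

Theorems 2.2 and 3.1 together give our main result.

**Corollary 3.1.** *Let the errors be independent $N(0,\sigma^2)$, fix $\alpha\in(0,1)$, and let $n$ be large. Uniformly for $n^\alpha\le T\le n$, the minimax IMSE over $\mathcal B(V)$ is of exact order*
$$T^{-1}+(T/n)^{2/3}$$
*for the uniform design on $[-T,T]$, and of exact order*
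$$T^{-1}+n^{-1/2}\ln n$$
*when the infimum is also taken over all sequential designs in $[-T,T]$. The best rate over all uniform designs, $T>0$, is $n^{-2/5}$. The best rate over all sequential designs in $\mathbb R$ is $n^{-1/2}\ln n$.*

*Proof.* Only the lower bound $n^{-2/5}$ needs comment. For $T\ge n^{2/5}$ use Theorem 3.1(b). For smaller $T$ use Theorem 3.1(c) with the interval $[-n^{2/5},n^{2/5}]$. ∎

The condition $T/n\to0$ in Theorem 2.1 cannot be weakened, for any estimator. Indeed, under (U) we have $\mathrm{KL}(P_f\,\|\,P_{-f})\le n\|f\|^2/(T\sigma^2)$. If $T/n\ge c$ along a subsequence, then (18) holds along it for a fixed small $f\ne0$.

The next theorem explains the exponent $1/3$ in [15] and [18].

**Theorem 3.2.** *Let $(u_l)$ have any joint law not depending on $f$. Let the errors be independent of $(u_l)$, centred and uncorrelated, with variance $\sigma^2>0$. Suppose $\hat f=\sum_ly_lq_l$, where the $q_l\in L^2(\mathbb R)$ depend only on the observation points. Then $\mathcal R(\hat f)\ge cn^{-1/3}$ for large $n$, with $c$ independent of the design and of the $q_l$.*

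*Proof.* Choose $j$ with $n^{1/3}\le2^j<2n^{1/3}$, and put $a=V_12^{-j/2}$ and $m=|K_j^0|$. Condition on the points. For $k\in K_j^0$ define
$$x_k=(e_{jk}(u_l))_l,\qquad\beta_k=(\langle q_l,e_{jk}\rangle)_l,\qquad z_k=\beta_k\cdot x_k.$$
By (4), $|x_k|^2\le Cn2^{-j}$, so $|\beta_k|^2\ge z_k^22^j/(Cn)$. For $\kappa\in K_j^0$, the function $ae_{j\kappa}$ belongs to $\mathcal B(V)$, and the conditional IMSE at this function is at least
$$a^2(1-z_\kappa)^2+\sigma^2\sum_k|\beta_k|^2.$$
Its average over $\kappa$ is therefore at least
$$\sum_{k\in K_j^0}\Big[\frac{a^2}m(1-z_k)^2+\frac{\sigma^22^j}{Cn}z_k^2\Big]\ge\frac14\min\Big(a^2,\frac{\sigma^2m2^j}{Cn}\Big)\ge cn^{-1/3}.$$
Taking the expectation over the points proves the theorem. ∎

## 4. Strong convergence

Now let $\eta_1,\eta_2,\dots$ be a single sequence, independent of all the observation points. For each $n$ the points follow (U) or (L), with any dependence between different sample sizes. In place of the moment condition in (E), assume
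$$\sup_n\frac1n\sum_{l=1}^n\eta_l^2<\infty\quad\text{a.s.}\tag{19}$$
By the ergodic theorem, this holds for every strictly stationary sequence with finite second moment.

**Theorem 4.1.** *Let $f\in\mathcal B(V)$, assume* (19), *and use rule* (II). *Almost surely,*
$$\|\hat f_n-f\|^2=O\big((\ln n/n)^{2/5}\big)\quad\text{for design (U) with }T=(n/\ln n)^{2/5},$$
$$\|\hat f_n-f\|^2=O(n^{-1/2}\ln n)\quad\text{for design (L) with }T=n^{1/2}.$$

*Proof.* Lemmas 1.1 and 1.2, applied conditionally on the errors, give $P(\Xi_{jk}>\lambda_j)\le n^{-4}$. Moreover, $|\mathcal K|\le Cn$ and $P(G)\le e^{-cn}$. By the Borel–Cantelli lemma, almost surely for all large $n$ the event $G$ fails and the last sum in (7) vanishes. Then (7) and (19) give $\|\hat f_n-f\|^2=O(\Phi)$.

For design (L), apply (15). For design (U), all $\delta_j$ equal a common value $\delta$ with $\delta^2\le CT\ln n/n$, and $\delta\to0$. Splitting the levels at $2^j=\delta^{-2/3}$ and using (12), we obtain
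$$\sum_{\mathcal K}\min(\theta_{jk}^2,\delta^2)\le C\sum_{j\ge0}\min(2^j\delta^2,2^{-j/2}\delta)\le C\delta^{4/3}.$$
With (14), this gives $\Phi\le C[T^{-1}+(T\ln n/n)^{2/3}]$, which is the required bound. ∎

## 5. Conclusions

In the model and function class of Popiński [18], the IMSE rate improves from $n^{-1/3}$ to the optimal $n^{-2/5}$. For long range dependent errors with covariances of order $l^{-\gamma}$, $0<\gamma<1$, the rate in [18] is $n^{-\gamma/3}$, whereas Corollary 2.1 does not involve $\gamma$. The almost sure rates in [18] are $n^{-\delta}$ with $\delta<1/4$, for bounded independent errors. Theorem 4.1 improves both the rate and the assumption.

Theorem 3.2 shows that, for uncorrelated errors, no linear estimator with a prescribed design can give an IMSE rate faster than $n^{-1/3}$ over $\mathcal B(V)$. This includes the linear smoothers of Pawlak and Rafajłowicz [15] and Pawlak and Stadtmüller [16], [17]. Those papers also treat classes defined by the decay of $f$, and obtain faster rates for the error at a point. We do not improve those results, and we do not claim that our bound for the supremum norm is optimal.

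The gap between linear and thresholding methods for functions of bounded variation is due to Donoho and Johnstone [10]; here it arises in the spectral variable. Thresholds growing like $(j-j_0)^{1/2}$, as in rule (I), come from Delyon and Juditsky [8]. Yang [20] and Kulik and Raimondo [13] showed that under a random design dependent errors need not slow the estimation of the shape of a regression function, as opposed to its mean level. In our setting the decay of $f$ determines that level, and the correction by $w$ exploits this.

Design (L) is a version of the variable density sampling used in compressive imaging [1], [12]. Siegel [19] determined, up to logarithms, the optimal error of noiseless Fourier sampling for a range of Besov classes. The closest statistical results concern inverse problems in white noise, since (L) resembles a problem with degree of ill-posedness $1/2$. Donoho [9] obtained exact rates for bounded variation below this degree. At degree $1/2$, del Álamo and Munk [2, Theorems 3 and 4] bound the minimax expected $L^2$ norm of the error between constant multiples of $n^{-1/4}$ and $n^{-1/4}\ln^2n$. Their result thus anticipates our exponent $1/2$, for a given operator and Gaussian white noise. Corollary 3.1 concerns point samples, optimizes over the design, and determines the logarithmic factor exactly.

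Lower bounds for sequential measurement of sparse vectors appear in [3], [7] and [11]. In particular, [11] bounds the mutual information by using the boundedness of Fourier measurements, as Lemma 3.1 does. The additional step in Theorem 3.1(a) is a prior spread over many levels, which forces any sequential design to divide its observations among them.

Our rates are sharp in order only, and the asymptotic minimax constants are not determined here.
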